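# Bottleneck capacity expansion over arbitrary ordered monoids: dynamic programs versus black boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bottleneck capacity expansion problem, BCEP, with an arbitrary totally ordered commutative monoid as budget system and arbitrary monotone cost functions. The costs are accessed through two subroutines. One evaluates a cost at, or immediately to the right of, a given capacity. The other returns the capacity at which one given set exhausts the budget. Suppose that the problem for a fixed capacity is solved by a monotone dynamic program with polynomially many gates and derivations of polynomial size. We show that a Las Vegas algorithm then solves the BCEP in a strongly polynomial expected number of steps, however many jumps and crossings the costs have. For matroids a deterministic algorithm suffices. No such result holds for black boxes. We construct instances with $n$ elements on which randomized algorithms need $\exp(\Omega(n^{1/3}))$ steps and deterministic ones need $\exp(\Omega(n))$ steps, even if the underlying algebraic optimization problem, with arbitrary weights, can be solved in one step. The exponent $1/3$ is best possible.

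**Keywords:** Capacity expansion, algebraic optimization, parametric search, dynamic programming, oracle lower bound.

**Mathematics Subject Classification.** 90C27, 90C31, 90C39, 68Q17.

## 1. Introduction

A road or cable network is often upgraded along a single route, with the aim of making the weakest link of that route as strong as the budget permits. The budget may measure money, time, or a ranked combination of both. Burkard, Klinz and Zhang [2] covered these cases by one model, in which costs are combined in an ordered monoid and the cost of raising a capacity is a monotone function. For a fixed target capacity their problem is an algebraic optimization problem. The basic question is whether finding the best target is substantially harder.

The answer in [2] is conditional. The general algorithm given there computes all jumps and intersection points of the functions which it compares, and its bound grows with the number of these points. For general monotone functions this number is unbounded or infinite. We know of no earlier algorithm that handles the model in its stated generality with polynomially many steps, even for paths.

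We drop all conditions on the monoid and on the shape of the costs, and assume only the subroutines of Section 2.2. The answer then depends on how the underlying problem is solved. A dynamic program of polynomial size, with derivations of polynomial size, always yields a polynomial expansion algorithm. This remains true for budget constraints that come from no monoid at all. An exact solver given as a black box does not suffice. Thus a strongly polynomial method which only calls the solver, as the Newton approach does for piecewise linear sums, cannot exist for the full model.

**Outline of the paper.** Section 2 fixes the model and reviews earlier work. Section 3 gives the polynomial algorithms for dynamic programs (Theorem 3.2) and matroids (Theorem 3.4). Section 4 gives a subexponential black-box algorithm (Theorem 4.1). Section 5 proves the black-box lower bounds (Theorem 5.6). Section 6 lists open cases.

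## 2. Bottleneck capacity expansion problems

### 2.1. The general model

Let $E$ be a set of $n\ge2$ elements. Let $\mathcal F$ be a nonempty family of subsets of $E$, called *solutions*, each with at most $k$ elements. Let $(H,\oplus,\preceq)$ be a totally ordered commutative monoid with neutral element $0$, so that $a\preceq b$ implies $a\oplus d\preceq b\oplus d$. Each $e\in E$ has a nondecreasing cost function $f_e:[0,\infty)\to H$, which equals $0$ up to the present capacity $\widehat c_e\ge0$. The budget is $B\succeq0$.

By [2, Sect. 2.4] it suffices to raise the elements of one solution to a common level $t$. For $S\subseteq E$ put
$$c(S,t)=\bigoplus_{e\in S}f_e(t),\qquad \rho(S)=\sup\{t\ge0: c(S,t)\preceq B\}.$$
We call $S$ *affordable at $t$* if $c(S,t)\preceq B$, and we call $\rho(S)$ its *threshold*. The BCEP asks for a solution of largest threshold.

### 2.2. Access to the data

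Each of the following operations counts as one step, as do arithmetic operations and random choices.

- **(S1)** Evaluate $f_e$ at a given $t$ or at $t^+$. Here $t^+>t$ is a point smaller than every threshold of a solution that exceeds $t$.
- **(S2)** Compute $\rho(S)$ for a given $S\subseteq E$.
- **(S3)** Apply $\oplus$ to two elements of $H$, or compare them.

A solution is affordable at $t^+$ exactly when its threshold exceeds $t$. For step functions, evaluation at $t^+$ gives the right limit. For sums of piecewise polynomial costs one computes with $t+\varepsilon$ symbolically. For sums of real costs that are continuous and strictly increasing beyond $\widehat c_e$, with $B>0$, one may evaluate at $t$ and read the budget test as strict.

Operation (S2) concerns one fixed set and involves no combinatorial choice. Our algorithms apply it only to solutions. Each of them keeps an *incumbent* solution and stops if its threshold is infinite.

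A *black-box algorithm* may use one further step.

- **(S4)** Given $w\in H^E$, obtain some $F\in\mathcal F$ minimizing $\bigoplus_{e\in F}w_e$. Ties may be broken arbitrarily.

Such an algorithm obtains elements of $H$ from $0$, $B$, (S1) and $\oplus$, and inspects them only through (S3) and (S4).

### 2.3. Previous and related results

Zhang, Yang and Lin [17] treated linear costs with a sum budget. The general algorithm of [2] uses Megiddo's parametric search [14]. For sums of continuous piecewise linear costs, [2] also applies Radzik's analysis of Newton's method [16], which gives $O(n^2\log^2n)$ solver calls after a search among the breakpoints. The look-ahead method of Dadush *et al.* [4] needs $O(n\log n)$ calls for this phase. For algebraic optimization itself see [1, 18].

Section 3 combines two known ideas. The first is to improve a parameter by drawing a random remaining candidate, as in Matoušek [12] and Chan [3]. The second is the rounding used to count knapsack solutions [7] and short paths in acyclic graphs [15]. The point here is that this rounding needs only a total order, so it can replace the computation of intersection points. Dynamic programs with general monotone operations were considered by Knuth [10].

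For abstract optimization problems with an improvement oracle, Gärtner [6] gave a randomized $\exp(O(\sqrt n))$ algorithm and a deterministic exponential lower bound. Our deterministic adversary follows his. Recursion on forced elements appears in [6, 8, 13]. Staggered size thresholds appear in the lower bound of Karp, Upfal and Wigderson [9] for parallel search. A superpolynomial randomized bound for unique sink orientations was recently obtained in [19]. None of these bounds applies to (S4), which returns exact optima for arbitrary weights and must respect the monoid axioms. That compatible orders need not come from real weights goes back to Kraft, Pratt and Seidenberg [11].

## 3. Polynomial algorithms for dynamic programs and matroids

### 3.1. Monotone dynamic programs

A *monotone dynamic program* is an acyclic network of $T$ gates, all of which lead to one output gate. There are three kinds of gates.

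- An *input gate* carries a nondecreasing function from $[0,\infty)$ to $H$.
- A *choice gate* takes the minimum of its two predecessors.
- An *operation gate* $v$ applies a function $g_v(t,a,b)$ to the values $a,b$ of its two predecessors. This function is nondecreasing in all three arguments.

Evaluating a gate at $t^+$ counts as one step. The standard case has inputs $f_e$ or $0$ and $g_v(t,a,b)=a\oplus b$.

A *derivation* at an input gate is the gate itself. At a choice gate it consists of one predecessor and a derivation there. At an operation gate it consists of one derivation at each predecessor. Thus a derivation $P$ is a tree. It has a cost $c(P,t)$, nondecreasing in $t$, and hence a threshold $\rho(P)$.

Let $\ell_v$ be the largest number of nodes of a derivation at $v$, and let $\ell\ge2$ bound this number at the output. A derivation is determined by its sequence of binary choices, so every gate has at most $2^\ell$ derivations.

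The program *represents* an instance if two conditions hold.

- Every output derivation $P$ can be converted into a solution $F(P)$ with $c(F(P),t)\preceq c(P,t)$ for all $t$.
- For every solution $F$ there is an output derivation $P$ with $c(P,t)\preceq c(F,t)$ for all $t$.

Sections 3.2 and 3.3 use only the order on $H$. The cost $c(F,t)$ may therefore be any nondecreasing function of $t$ represented in this way.

### 3.2. Sampling affordable derivations

**Lemma 3.1.** *Fix $\tau=t^+$ and let $\mathcal P$ be the set of output derivations affordable at $\tau$. In $O(T\ell^4\log\ell)$ steps one can either establish that $\mathcal P=\emptyset$, or draw a uniformly random member of a set $\mathcal R\subseteq\mathcal P$ with $|\mathcal R|\ge\frac34|\mathcal P|$.*

*Proof.* Put $\delta=1/(4\ell)$. In topological order we partition the derivations at each gate $v$ into $O(\ell^2)$ classes. For each class we store its size and a bound in $H$. Write $b(P)$ for the bound of the class of $P$. We maintain $c(P,\tau)\preceq b(P)$ and, for every downward closed $A\subseteq H$,
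$$\#\{P:b(P)\in A\}\ \ge\ (1+\delta)^{-\ell_v}\,\#\{P:c(P,\tau)\in A\}.\tag{1}$$
An input gate has one class, with its exact cost as bound.

At any other gate we first form preliminary classes. At a choice gate these are the classes of the two predecessors. At an operation gate they are the products of two such classes, and the bound is obtained by applying $g_v(\tau,\cdot,\cdot)$ to the two bounds.

The preliminary classes satisfy (1) with $\ell_v-1$ in place of $\ell_v$. For a choice gate, add the two inequalities. For an operation gate with predecessors $v',v''$, fix one argument of $g_v(\tau,\cdot,\cdot)$. The values of the other argument that lead into $A$ form a downward closed set. Hence (1) can be applied first at $v'$ and then at $v''$, and $\ell_{v'}+\ell_{v''}=\ell_v-1$.

Sort the preliminary classes by their bounds, and let $m_i$ be the total size of the first $i$. Divide the list into groups. A group starting at index $j$ contains all $i\ge j$ with $m_i\le(1+\delta)m_j$. Keep the first class of each group. Merge the other classes of the group, giving the union their largest bound. There are $O(\ell/\delta)=O(\ell^2)$ groups.

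Suppose that exactly the first $i\ge1$ preliminary bounds lie in $A$, and that the group of $i$ starts at $j$. After merging, at least $m_j\ge m_i/(1+\delta)$ derivations still have their bound in $A$. This proves (1).

Let $\mathcal R$ be the union of the output classes with bound $\preceq B$. Then $\mathcal R\subseteq\mathcal P$, and $|\mathcal R|\ge e^{-1/4}|\mathcal P|\ge\frac34|\mathcal P|$ by (1).

To sample, choose one of these classes with probability proportional to its size. Choose one of its preliminary classes in the same way, and continue recursively, independently in the two factors of a product. Each gate has $O(\ell^4)$ preliminary classes, so sorting dominates the work. $\square$

### 3.3. The algorithm

1. Take any output derivation $P$ and let $F(P)$ be the incumbent.
2. Let $t$ be the threshold of the incumbent. Apply Lemma 3.1 at $t^+$.
3. If $\mathcal P=\emptyset$, stop. Otherwise let $P$ be the sample, make $F(P)$ the incumbent, and go to Step 2.

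If $\mathcal P=\emptyset$, no solution is affordable at $t^+$, so the incumbent is optimal. Otherwise the new incumbent has threshold at least $\max\{t^+,\rho(P)\}$.

With probability at least $1/2$, the value $\rho(P)$ is at least as large as the thresholds of half of the members of $\mathcal R$. None of these members is affordable in the next round, so $|\mathcal P|$ falls to at most $5/8$ of its value. Since $|\mathcal P|\le2^\ell$ and $\mathcal P$ never grows, the expected number of rounds is $O(\ell)$. We have proved the following.

**Theorem 3.2.** *Let an instance be represented by a monotone dynamic program with $T$ gates whose derivations have at most $\ell$ nodes. Suppose that the gates can be evaluated at $t^+$ and that thresholds of solutions can be computed. Then the algorithm above always returns an optimal solution. In expectation it uses $O(\ell)$ threshold computations and conversions $P\mapsto F(P)$, and $O(T\ell^5\log\ell)$ further steps. Its auxiliary integers have $O(\ell)$ bits.*

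**Corollary 3.3.** *Let $\mathcal F$ consist of the paths between two vertices of a simple digraph $(V,E)$. For every totally ordered commutative monoid and all monotone costs, the BCEP can be solved with (S1)–(S3) in a polynomial expected number of steps. The expected number of threshold computations is $O(|V|\log|V|)$.*

*Proof.* Use the Bellman–Ford recursion with balanced trees of choice gates. Its derivations are walks with fewer than $|V|$ arcs and have $O(|V|\log|V|)$ nodes. Deleting cycles does not increase the cost, because all costs are $\succeq0$. $\square$

The same proof covers budgets without any monoid structure. For example, let a crew upgrade the arcs of the route in order, with deadline $B$. Let $g_e(t,x)\ge x$ be the time at which it finishes raising $e$ to capacity $t$ if it arrives at time $x$. Calendars, closures and delivery times may enter $g_e$ in any way that is monotone in $t$ and $x$.

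### 3.4. Matroids

Let $\mathcal F$ be the set of bases of a matroid of rank $k$. Starting from any base, compute a greedy base at $t^+$, where $t$ is the threshold of the incumbent. If it is affordable, make it the incumbent and repeat. Otherwise stop.

By Gale's theorem [5], the $j$th smallest weight in a greedy base is at most the $j$th smallest weight in any other base, for every $j$. In particular, the stopping rule is correct.

Let $\tau_1<\dots<\tau_m$ be the evaluation points of the successful rounds, with greedy bases $F_1,\dots,F_m$. Let $\theta_j$ be the $j$th smallest cost in $F_m$ at $\tau_m$. For $i<m$, the $j$th smallest cost in $F_i$ at $\tau_i$ is $\preceq\theta_j$ for every $j$. At $\tau_{i+1}$ this fails for some $j$, since $F_i$ is no longer affordable. Hence
$$f_e(\tau_i)\preceq\theta_j\prec f_e(\tau_{i+1})$$
for some pair $(e,j)$. By monotonicity each pair occurs at most once.

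**Theorem 3.4.** *For the bases of a matroid of rank $k$, every totally ordered commutative monoid and all monotone costs, the BCEP can be solved deterministically with (S1)–(S3) and $O(nk)$ runs of the greedy algorithm.*

## 4. A subexponential black-box algorithm

Let $t$ be the threshold of the incumbent. Call $Y\subseteq E$ *live* if it contains a solution of threshold greater than $t$. One call of (S4) tests this and supplies such a solution. Use the weights $f_e(t^+)$ on $Y$, and outside $Y$ use the cost of the incumbent at $t^+$, which exceeds $B$.

An element $e$ of a live set $Y$ is *forced* if $Y\setminus\{e\}$ is not live. At most $k$ elements are forced. They remain forced in live subsets of $Y$ and when $t$ grows.

The procedure $\mathrm{Clear}(Y)$ improves the incumbent until $Y$ is no longer live. It first computes the set $K$ of forced elements and puts $U=Y\setminus K$ and $u=|U|$. If $u<200$, it repeats the test and accepts each improvement, which takes boundedly many rounds. Otherwise, with $\vartheta=n^{-1/k^{1/3}}$, it sets
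$$(a,m_0)=\begin{cases}\big(\lceil k^{2/3}\rceil,\ \max\{4k,\lceil\vartheta u\rceil-1\}\big)&\text{if }u>4k,\\[2pt] \big(\lceil u^{2/3}\rceil,\ u-\lceil u^{2/3}\rceil\big)&\text{if }u\le4k,\end{cases}
\qquad Q=\Big\lceil\prod_{j=m_0+1}^{u}\Big(1-\frac{2a}j\Big)^{-1}\Big\rceil .$$
Here $2a/j\le1/2$, so the logarithm of the product is at most $4a\sum_{j=m_0+1}^u1/j$. In both cases $Q=n^{O(k^{1/3})}$.

While $Y$ is live, the procedure repeats the following.

1. Choose $m\in\{m_0,\dots,u\}$ uniformly at random.
2. Draw uniformly random $m$-sets $Z\subseteq U$ until $K\cup Z$ is live, giving up after $Q$ draws.
3. Call a set $Z$ found in this way *eligible* if $m=m_0$ or if at least $a$ elements of $Z$ are forced in $K\cup Z$. If $Z$ is eligible, call $\mathrm{Clear}(K\cup Z)$.

Consider one repetition, and call $Z$ live if $K\cup Z$ is live. Let $p_m$ be the fraction of live $m$-sets, and let $\varphi_m$ be their average number of forced elements. Deleting a random element gives
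$$p_u=1,\qquad p_{m-1}=p_m(1-\varphi_m/m).$$
Let $m$ be the largest index above $m_0$ with $\varphi_m>2a$, or $m_0$ if there is none. Then $p_m\ge1/Q$, and at least a fraction $1/n$ of the live $m$-sets is eligible.

Order the eligible sets by the best threshold of a solution in $K\cup Z$. With probability $\Omega(n^{-2})$, the repetition chooses this $m$ and finds an eligible set in the upper half. The recursive call then removes at least a fraction $1/(2n)$ of the live $m$-sets. This can happen $O(n^2)$ times for each $m$. The expected number of repetitions is therefore $O(n^5)$.

It remains to bound the depth of the recursion. While $u>4k$, each call either adds $a$ forced elements, or reduces $u$ by the factor $\vartheta$, or reduces it to at most $4k$. Once $u\le4k$, each call reduces $u$ by at least $u^{2/3}$, and hence $u^{1/3}$ by at least $1/3$. The depth is thus $O(k^{1/3})$, and running $\mathrm{Clear}(E)$ gives the next result.

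**Theorem 4.1.** *For every monoid and all monotone costs as in Section 2.1, a Las Vegas black-box algorithm solves the BCEP in $n^{O(k^{1/3})}$ expected steps (S1)–(S4).*

## 5. Lower bounds for black-box algorithms

The construction has three parts. First we build a family of solutions on which every ranking can be realized by an ordered monoid. Next we show that a call of (S4) reveals no more than a few tests of subsets. Finally we choose a ranking which such tests uncover only one rank at a time. Throughout, $k$ is large.

### 5.1. A rigid family of solutions

Let $p=10^4$, $q=2p-1$ and
$$E=\{1,\dots,k\}\times\{-(p-1),\dots,p-1\},\qquad n=qk.$$
The first coordinate of an element is its *position*. A *pattern* is a subset of $E$ with at most one element in each position. A family has *strength* $s$ if every pattern with at most $s$ elements lies in one of its members.

We identify elements and sets with their incidence vectors in $\mathbb N^E$. Given integers $h_1,\dots,h_k$, define a linear map $\omega:\mathbb N^E\to\mathbb Z^{k+1}$. The first $k$ entries of $\omega(x)$ count the elements of $x$ in each position. The last entry is $\sum_{(j,b)}x_{(j,b)}\,b\,h_j$. Put
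$$W=(1,\dots,1,0),\qquad\mathcal L=\{x\in\mathbb N^E:\omega(x)=W\}.$$

**Lemma 5.1.** *There are a constant $\epsilon\in(0,1/30)$ and, for all large $k$, integers $h_j$ with the following properties.*

*(a) Two patterns with at most $k/2$ elements and the same value of $\omega$ are equal.*

*(b) $\mathcal L$ has strength $\epsilon k$.*

*Proof.* Let $M=\lceil p^{0.7k}\rceil\ge630^k$. Choose the $h_j$ independently and uniformly from $\{M+1,\dots,2M\}$.

A violation of (a) gives a nonzero integer vector $y$ with at most $k/2$ nonzero entries, $|y_j|\le2p-2$ and $\sum y_jh_j=0$. There are at most $2^k(4p)^{k/2}=400^k$ candidates, and each satisfies the equation with probability at most $1/M$. So (a) holds with probability $1-o(1)$.

For (b), take a pattern with $i\le\epsilon k$ elements. Fill $2i$ further positions, each time minimizing the absolute value of the last entry of $\omega$. Each choice either brings this value to at most $M$ or reduces it by more than $(p-1)M$. At the end it is therefore at most $M$. It now suffices to prove the following: for every set $I$ of at least $(1-3\epsilon)k$ positions, every integer $y$ with $|y|\le M$ equals $\sum_{j\in I}b_jh_j$ for some integers $|b_j|<p$.

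Let the $b_j$ be independent, each the difference of two independent uniform elements of $\{0,\dots,p-1\}$. Their characteristic function is
$$\phi(\theta)=\sum_{|b|<p}\frac{p-|b|}{p^2}e^{2\pi\mathrm i b\theta}\ \ge0 .$$
The probability that the sum equals $y$ is
$$P(y)=\int_{-1/2}^{1/2}\cos(2\pi y\theta)\prod_{j\in I}\phi(h_j\theta)\,d\theta .$$
Thus $P(0)$ is the largest value of $P$, which gives $P(0)\ge1/(4pkM)$. Let $R_I$ be the integral of the product over $1/(6M)<|\theta|\le1/2$. On the remaining interval the cosine is at least $1/2$ when $|y|\le M$. Hence $P(y)\ge(P(0)-3R_I)/2$.

Let $\|\cdot\|$ denote the distance to the nearest integer. For random $h_j$,
$$\psi(\theta):=|\mathbb E\,e^{2\pi\mathrm ih_j\theta}|=\Big|\frac{\sin\pi M\theta}{M\sin\pi\theta}\Big|\le\frac1{2M\|\theta\|}.$$
For large $M$ we have $\psi\le0.99$ on the domain of $R_I$. Using the term $b=1$, we get $\mathbb E\,\phi(h_j\theta)\le\alpha$ there, for a constant $\alpha<1$.

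Outside a set of measure $2p^2/M$ we have $\|b\theta\|>p/M$ for all $1\le b<p$, and then $\mathbb E\,\phi(h_j\theta)\le2/p$. For $|I|\ge0.9k$ it follows that
$$\mathbb E R_I\le 2p^2\alpha^{|I|}/M+(2/p)^{|I|}\le e^{-c_1k}/M$$
with a constant $c_1>0$ independent of $\epsilon$. For small $\epsilon$ there are at most $e^{c_1k/2}$ sets $I$. By Markov's inequality, with probability $1-o(1)$ all of them satisfy $R_I<1/(12pkM)$. Then $P(y)>0$. $\square$

Fix such $h_j$. Applying (a) to complements shows that a pattern with more than $k/2$ elements lies in at most one member of $\mathcal L$.

A call of (S4) may assign arbitrary sums of costs to the elements. To control this, we consider maps
$$\Lambda(F)=z+\sum_{e\in F}x_e\qquad(z,x_e\in\mathbb N^E).$$
Such a map *alters* a position if $x_e\ne e$ for some element $e$ in that position.

**Lemma 5.2.** *There are constants $\gamma,\lambda\in(0,1/2)$ and, for all large $k$, families $\mathcal S\subseteq\mathcal F\subseteq\mathcal L$ with the following properties.*

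*(a) $\mathcal F$ has strength $\gamma k$.*

*(b) $\mathcal S$ is a disjoint union of at least $e^{\lambda k}$ families $\mathcal S_1,\mathcal S_2,\dots$, each of strength $\lambda k$.*

*(c) If $\Lambda$ alters more than $\gamma k$ positions, then $|\Lambda(\mathcal F)\cap\mathcal S|\le4n^2$.*

*Proof.* We define a distribution $\mu$ on $\mathcal L$. Independently *preset* each position, with probability $\epsilon/2$, to a uniformly random element of that position. A given element is preset with probability $\eta=\epsilon/(2q)$. Condition on there being at most $\epsilon k$ presets, which has probability at least $1/2$. Extend the presets to a member of $\mathcal L$ by a fixed rule.

Every member of $\mathcal L$ has measure at most $2e^{-\eta k}$, since no position may be preset against it. A pattern with $i\le\epsilon k/4$ elements is contained in the sample with probability at least $\eta^i/3$, by Markov's inequality for the number of other presets.

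Let $\mathcal F$ consist of $\lfloor e^{\eta k/3}\rfloor$ independent samples. With probability $1-o(1)$ they are distinct. Choose $\gamma\le\epsilon/4$ with $\eta^\gamma\ge e^{-\eta/6}$. A union bound over the at most $2^n$ patterns gives (a).

We claim that there is a constant $\delta\in(0,\eta/3)$ such that every map $\Lambda$ as in (c) satisfies
$$\mu\{F:\Lambda(F)=F\}\le e^{-\delta k}.\tag{2}$$
Let $J$ be the set of positions containing an element $e$ with $x_e\notin\{0,e\}$. Put $m=|J|$ and $\gamma'=\eta\gamma/(4\ln q)$.

*Case 1: $m\le\gamma'k$.* At least $\gamma k/2$ positions outside $J$ contain an element $e$ with $x_e=0$. Choose one in each. Once the elements of $F$ in $J$ are given, the equation $\Lambda(F)=F$ prescribes for each chosen $e$ whether $e\in F$. Each of these positions is preset against its prescription with probability at least $\eta$. The measure in (2) is therefore at most
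$$2q^{\gamma'k}e^{-\eta\gamma k/2}=2e^{-\eta\gamma k/4}.$$

*Case 2: $m>\gamma'k$.* For each $j\in J$ choose $e_j$ in position $j$ with $x_{e_j}\notin\{0,e_j\}$. Choose an element $g_j$ at which $x_{e_j}$ exceeds the vector $e_j$, and draw an arc from $j$ to the position of $g_j$. If a fixed point $F$ contains $e_j$, then this arc is not a loop and $g_j\in F$. Moreover, the arcs of the elements $e_j\in F$ have distinct heads.

Suppose there are at most $\eta m/2$ distinct heads. Then a fixed point contains at most $\eta m/2$ of the $e_j$. By Chernoff's bound for the presets, this has measure at most $2e^{-\eta m/8}$.

Otherwise choose one arc for each head. Each chosen arc meets at most two others, so at least $\eta m/6$ of them are pairwise disjoint. Such an arc excludes a fixed point if $e_j$ is preset and, unless the arc is a loop, its head is preset to an element other than $g_j$. These events are independent and have probability at least $\eta^2$. The measure is thus at most $2e^{-\eta^3m/6}$. This proves (2).

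Let $\mathcal S$ consist of the first $\lfloor e^{\delta k/2}\rfloor^2$ samples, divided into $\lfloor e^{\delta k/2}\rfloor$ equal groups. For small $\lambda$, the argument used for (a) gives (b).

For (c), entries of $z$ and $x_e$ larger than $2$ may be replaced by $2$. This leaves at most $3^{n^2+n}$ maps. Fix one. By (2), the probability that $\mathcal S$ contains $n^2$ of its fixed points is at most $1/(n^2)!$.

If $3n^2$ samples are images of other samples, then $n^2$ of these pairs of samples are pairwise disjoint. The probability that such disjoint pairs exist is at most
$$\big(e^{2\eta k/3}\cdot2e^{-\eta k}\big)^{n^2}.$$
A union bound over the maps gives (c). $\square$

We fix $\mathcal F$, $\mathcal S$ and some $F^\circ\in\mathcal S_1$. Algorithms may know all of them.

### 5.2. The monoid

A *ranking* is a map $r:\mathcal L\to\{0,\dots,N\}$ which vanishes outside $\mathcal S$ and has $r(F^\circ)=1$. From a ranking and numbers $0=t_0<t_1<\dots<t_N$ we construct an instance.

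A *word* is either the empty word $0$ or a pair $(x,\sigma)$. Here $x\in\mathbb N^E\setminus\{0\}$, and the *stamp* $\sigma$ belongs to $\{1<\dots<N<\top\}$. To add two such pairs, add the vectors and take the smaller stamp, except that the result has stamp $\top$ if either summand does. This operation is commutative and associative. It is nondecreasing in each stamp.

Call $x$ *extendable* if $x\le F$ for some $F\in\mathcal L$. This depends only on $\omega(x)$. An extendable $x$ is *short* if it has at most $k/2$ elements, and *long* otherwise. A short $x$ is determined by $\omega(x)$. A long $x$ lies in a unique $\bar x\in\mathcal L$, and $\bar x-x$ is determined by $\omega(x)$. Define the *key* by
$$\kappa(x,\sigma)=\begin{cases}\sigma&\text{if $x$ is short},\\ -N&\text{if $x$ is long and }\sigma\le r(\bar x),\\ -r(\bar x)&\text{if $x$ is long and }r(\bar x)<\sigma\le N,\\ 0&\text{otherwise.}\end{cases}$$
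For fixed $x$ the key is nondecreasing in $\sigma$. Compare words lexicographically by $(\omega(x),\kappa(x,\sigma))$. The empty word is the smallest.

**Lemma 5.3.** *This total preorder is compatible with addition.*

*Proof.* Add $(y,\tau)$ to two words. If their values of $\omega$ differ, the comparison is preserved. Suppose that these values agree. If the sums are not extendable, both have key $0$. Otherwise the two words are both short or both long.

Short words have the same vector, so the claim follows from monotonicity in the stamp. For long words, adding $(y,\tau)$ leaves $\bar x$ unchanged. If $\tau=\top$, both keys become $0$. Otherwise a key $\kappa$ becomes $-N$ if $\kappa\le-\tau$ and is unchanged if $\kappa>-\tau$. This transformation is nondecreasing. $\square$

Identifying equivalent words therefore gives a totally ordered commutative monoid $H$. Put $B=(F^\circ,1)$ and
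$$f_e(0)=0,\qquad f_e(t)=(e,s)\ \text{ for }t_{s-1}<t\le t_s,\qquad f_e(t)=(e,\top)\ \text{ for }t>t_N .$$
These are nondecreasing step functions. The thresholds are
$$\rho(S)=\begin{cases}\infty&\text{if }\omega(S)<W,\\ t_{r(S)}&\text{if }\omega(S)=W,\\ 0&\text{if }\omega(S)>W.\end{cases}$$
The optimal solutions are thus those of largest rank.

### 5.3. What one step reveals

Let $1\le s<N$. Obtain $r_s$ from $r$ by replacing all values above $s$ by $0$. A set $X\subseteq E$ *reveals at stage $s$* if it contains a solution of rank greater than $s$ but none of rank $s$. A number $t$ reveals at stage $s$ if $t_s\le t\le t_N$.

**Lemma 5.4.** *Consider a request (S1)–(S4) whose arguments from $H$ are given by words with stamps in $\{1,\dots,s,\top\}$. The request determines at most $4n^2$ test sets, or one test number. There is an answer, computed from $r_s$ and $t_1,\dots,t_s$ alone, which is correct if no test reveals at stage $s$. Any nonempty word in this answer again has its stamp in $\{1,\dots,s,\top\}$.*

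*Proof.* For (S1) at $t$ or $t^+$, the test number is $t$. If $t<t_s$, the answer is known. Otherwise answer with stamp $\top$.

A member of $\mathcal L$ that does not reveal has the same value under $r$ and $r_s$. So for (S2) it suffices to test $S$. For a comparison it suffices to test $\bar x$ for each long argument. Addition needs no test.

For (S4), let $x_e$ be the vector of $w_e$. Let $\mathcal M$ be the set of $F\in\mathcal F$ minimizing $\omega(\sum_{e\in F}x_e)$. Return a member of $\mathcal M$ whose total weight has the smallest key when $r_s$ is used in place of $r$.

If the minimal value of $\omega$ is not that of a long vector, the keys do not depend on $r$. Otherwise there is a common $z$ such that $\Lambda(F)=z+\sum_{e\in F}x_e$ belongs to $\mathcal L$ for all $F\in\mathcal M$. The key of $F$ is determined by its stamp and by $r(\Lambda(F))$.

If $\Lambda$ alters more than $\gamma k$ positions, test all members of $\Lambda(\mathcal F)\cap\mathcal S$. By Lemma 5.2(c) there are at most $4n^2$. If none reveals, all keys were computed correctly.

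Now suppose that $\Lambda$ alters at most $\gamma k$ positions. We have
$$\omega\Big(\sum_{e\in F}x_e\Big)=W+\sum_{e\in F}\big(\omega(x_e)-\omega(e)\big),$$
and only altered positions contribute to the last sum. Let $X_0$ consist of the elements that minimize $\omega(x_e)-\omega(e)$ within their position. By Lemma 5.2(a), $\mathcal M$ is the set of solutions contained in $X_0$. For $F\in\mathcal M$, the set $\Lambda(F)$ shares more than $k/2$ elements with $F$, so $\Lambda(F)=F$.

Remove from $X_0$ the elements whose weights have stamp $\top$, and test the resulting set $X$. Members of $\mathcal M$ not contained in $X$ have key $0$. If $X$ contains no solution of rank above $s$, all keys are correct. Otherwise, since $X$ does not reveal, it contains a solution of rank $s$. This solution has key $-N$ under $r_s$. Hence the returned solution has key $-N$ under $r_s$, and also under $r\ge r_s$. It is therefore optimal. $\square$

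### 5.4. A hard ranking

Put
$$D=\lfloor c_0k^{1/3}\rfloor,\quad N=2^D-1,\quad a=\lceil2\sqrt{Dk}\,\rceil,\quad\Delta=qa,\quad n_d=n-3(D-d)\Delta\quad(0\le d\le D).$$
Choose the constant $c_0>0$ so small that $(3D+1)\Delta\le\lambda k$. Then
$$n_d\ge n/2,\qquad(1+\Delta/n)^a\ge e^{a^2/(2k)}\ge e^{2D}.$$
For $d<D$ let $K_d=\lfloor e^{-D}(n/n_d)^a\rfloor$. Rounding down loses at most a factor $2$.

For $1\le s\le N$, let $2^{\nu(s)}$ be the largest power of two dividing $s$, and put $s^-=s-2^{\nu(s)}$. The map $s\mapsto s^-$ defines a tree with root $0$. The levels $\nu$ strictly decrease along every path away from the root.

We attach a random collection $\mathcal A_s$ of *labels* to each node. Let $\mathcal A_0=\{\emptyset\}$. Each label in $\mathcal A_{s^-}$ receives $K_{\nu(s)}$ independent *children* in $\mathcal A_s$. A child is obtained by adding $a$ independent, uniformly random elements of $E$. Labels are counted with multiplicity, and there are $e^{O(k)}$ in total.

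A member of $\mathcal S_s$ receives rank $s$ if it contains a label from $\mathcal A_s$. All other ranks are $0$, except that $r(F^\circ)=1$. Thus $r_s$ depends only on $\mathcal A_0,\dots,\mathcal A_s$.

A label $A$ *fits* $X$ if it is a pattern contained in $X$. In that case let $X_A$ be the set of $e\in X$ for which $A\cup\{e\}$ is a pattern. A child of $A$ fits with probability at most $(|X_A|/n)^a$. If $|X_A|\ge\Delta$, it fits with probability at least $((|X_A|-\Delta)/n)^a$. A fitting child $A'$ has $|X_{A'}|\ge|X_A|-\Delta$.

We call the root label *thin for $X$*. A child in $\mathcal A_s$ of a label $A$ is thin for $X$ if it fits $X$, the label $A$ is thin, and $|X_A|<n_{\nu(s)}$. Each thin label in $\mathcal A_{s^-}$ has at most $e^{-D}$ thin children in $\mathcal A_s$ in expectation.

With probability $1-o(1)$, the following statements hold for all $X$ and $s$.

- **(G1)** If $A\in\mathcal A_{s^-}$ fits $X$ and $|X_A|\ge n_{\nu(s)+1}-\Delta$, then some child of $A$ in $\mathcal A_s$ fits $X$.
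- **(G2)** At most $n$ labels in $\mathcal A_s$ are thin for $X$.

For (G1), write $d=\nu(s)$. The expected number of fitting children is at least $K_d((n_d+\Delta)/n)^a\ge e^D/2$. The failure probability is thus at most $\exp(-e^D/2)$, which suffices for a union bound over all sets and labels.

For (G2), suppose that the bound holds at $s^-$. The number of thin labels in $\mathcal A_s$ is then a sum of independent indicators with mean at most $ne^{-D}\le1$. It exceeds $n$ with probability at most $1/n!$, which suffices for a union bound over $X$ and $s$.

**Lemma 5.5.** *Assume (G1). Then some solution has rank $N$. Moreover, if $X$ reveals at stage $s$, there is a node $v$ with $v^-\le s<v$ such that $\mathcal A_v$ contains a label thin for $X$.*

*Proof.* We begin with an observation. Suppose that $X$ meets every position. Let $A$ be a fitting label at a node on the path from the root to $s$. Suppose that $|X_A|\ge n_d-\Delta$, where $d$ exceeds the levels of all later nodes on this path. We claim that $X$ contains a solution of rank $s$.

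If the next node has level $d'<d$, then (G1) gives a fitting child $A'$ with
$$|X_{A'}|\ge n_{d'+1}-2\Delta\ge n_{d'}-\Delta .$$
Continuing, we reach a fitting label $A''\in\mathcal A_s$ with $|X_{A''}|\ge n-\lambda k$. The set $X_{A''}$ meets every position and is incomplete in at most $\lambda k$ positions. By Lemma 5.2(b) it contains a member of $\mathcal S_s$. This member contains $A''$ and so has rank $s$, proving the claim.

Taking $X=E$, $A=\emptyset$, $d=D$ and $s=N$ proves the first assertion.

Now let $X$ contain a solution of rank $s'>s$. Then $X$ meets every position, and some label in $\mathcal A_{s'}$ fits $X$, as do its ancestors. Let $v$ be the first node greater than $s$ on the path from the root to $s'$. Then $v^-\le s<v$. Hence the path to $s$ passes through $v^-$, and its later nodes have levels below $\nu(v)$.

Suppose that the ancestor label in $\mathcal A_v$ is not thin. Then for some node $v'\ne0$ on the path to $v$, the ancestor label $A\in\mathcal A_{(v')^-}$ satisfies $|X_A|\ge n_{\nu(v')}$. If $v'=v$, apply the observation to $A$. Otherwise apply it to the ancestor label in $\mathcal A_{v'}$. In both cases use $d=\nu(v')$. It follows that $X$ contains a solution of rank $s$, so $X$ does not reveal. $\square$

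There are at most $D$ nodes $v$ with $v^-\le s<v$. Their new elements are independent of $\mathcal A_0,\dots,\mathcal A_s$. Consequently, if $X$ is chosen using only these collections and data independent of the labels, then
$$\Pr[\text{(G1) and (G2) hold and $X$ reveals at stage }s]\le Dne^{-D}.\tag{3}$$

### 5.5. The lower bounds

Let $\beta=N^2+1$ and $t_s=\sum_{i\le s}\xi_i\beta^{-i}$, with digits $\xi_i\in\{1,\dots,N^2\}$. Then $[t_s,t_N]\subseteq[t_s,t_s+\beta^{-s})$. Given $t_{s-1}$, a fixed number therefore reveals at stage $s$ for at most one value of $\xi_s$.

Consider a randomized algorithm making at most $N-2$ requests (S1)–(S4). Choose the ranking as in Section 5.4, and choose the digits independently and uniformly. Answer request number $s$ by Lemma 5.4 at stage $s$. Regard the output as one more test set, at stage $N-1$.

In this simulated run, the tests at stage $s$ depend only on the algorithm's coins, on $r_{s-1}$ (for $s>1$) and on $t_1,\dots,t_{s-1}$. By (3), the probability that (G1) or (G2) fails, or that some test reveals, is at most
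$$o(1)+4n^2N\cdot Dne^{-D}+N\cdot N^{-2}=o(1),$$
because $N<2^D$. In the remaining case all answers are correct, so the simulation is a valid run on the instance. Its output has rank below $N$, although a solution of rank $N$ exists.

For a deterministic algorithm take instead $N=\lfloor e^{\lambda k}/(5n^2)\rfloor$, and construct the instance during the run. Initially only $F^\circ$ is ranked among the members of $\mathcal S$. At stage $s$, choose $\xi_s$ so that the test number, if any, does not reveal. For each test set containing an unranked member of $\mathcal S$, give rank $s$ to one such member. Then answer by Lemma 5.4.

After treating the output at stage $N-1$, give rank $N$ to all remaining members of $\mathcal S$. At least one remains, since $|\mathcal S|\ge e^{\lambda k}$. By construction no test reveals, so the run is valid and its output is not optimal.

Together these arguments prove the following theorem.

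**Theorem 5.6.** *There is a constant $c>0$ such that, for infinitely many $n$, there is a structure $(E,\mathcal F)$ with $|E|=n$ and the following properties.*

*(a) Every randomized black-box algorithm making at most $\exp(cn^{1/3})$ requests (S1)–(S4) has success probability $o(1)$ on some instance of the BCEP over this structure.*

*(b) Every deterministic black-box algorithm making at most $\exp(cn)$ such requests fails on some instance over this structure.*

*Both statements hold even if $\mathcal F$ is known, all other computation is free, and the costs are step functions.*

By Theorem 4.1, the randomized black-box complexity of the general BCEP is therefore $\exp(n^{1/3+o(1)})$. The deterministic complexity is $2^{\Theta(n)}$, since repeated improvement visits each solution at most once.

## 6. Conclusion

With the access of Section 2.2, no assumption on the monoid or on the shape of the costs is needed for paths, matroids, or dynamic programs with polynomially many gates and polynomial-size derivations. For general structures, an exact solver for the algebraic problem is provably insufficient as a black box.

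The lower bound uses a specially constructed structure and monoid. Its cost functions are given by subroutines and have superpolynomially many jumps. It makes no assertion about a particular budget system such as real sums, and it is consistent with the bound in [2] for explicitly listed step functions.

Two questions remain open here. The first is whether Theorem 3.2 can be derandomized. The second is whether every polynomial algorithm that uses only $\oplus$ and comparisons, and is valid over all ordered monoids, yields a polynomial expansion algorithm. We have proved this for the dynamic programs of Section 3.1 and for the matroid greedy algorithm.
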